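\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,esint,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathbb{V}_h}
\newcommand{\Qad}{\mathbb{Q}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Sparse optimal control of fractional semilinear PDEs:\\ sharp maximum norm error bounds on quasi-uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sparse optimal control problem for a semilinear equation driven by the integral fractional Laplacian $(-\Delta)^s$, $0<s<1$, in a Lipschitz polytope of $\R^d$, $d\ge2$. It is discretized on quasi-uniform meshes with the fully discrete and the semidiscrete scheme of Bersetche, Fuica, Ot\'arola, and Quero. For discrete local solutions that converge to a local solution satisfying the second order sufficient condition, we prove that the control error in the maximum norm is $O(h^{\min\{\sigma,1\}})$. A logarithm appears only for the fully discrete scheme at $\sigma=1$. Here $\sigma=2s-d/r$ for data in $L^r$, with $r\ge2$ and $r>d/2s$, and $\sigma=2s+t$ for bounded data that are H\"older continuous with exponent $t$. In particular, smooth data give first order for every $s$. We show that the exponent cannot be increased for either scheme. We also remove from the known $L^2$ bound its logarithmic factors and the hypothesis that the discrete states are uniformly bounded.
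\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polytope. Fix $s\in(0,1)$, $\lambda,\mu>0$, and $\alpha<0<\beta$. We study the finite element approximation of the following problem: minimize
\begin{equation}\label{eq:cost}
J(u,q)=\int_\Omega L(x,u)\dd x+\frac{\lambda}{2}\|q\|_{L^2(\Omega)}^2+\mu\|q\|_{L^1(\Omega)}
\end{equation}
subject to the \emph{state equation}
\begin{equation}\label{eq:state}
(-\Delta)^su+a(\cdot,u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c=\R^d\setminus\Omega,
\end{equation}
and the \emph{control constraints}
\begin{equation}\label{eq:box}
q\in\Qad:=\{v\in L^2(\Omega):\alpha\le v\le\beta\text{ a.e. in }\Omega\}.
\end{equation}
The operator is the integral fractional Laplacian,
\[
(-\Delta)^sv(x)=C(d,s)\,\mathrm{p.v.}\!\int_{\R^d}\frac{v(x)-v(y)}{|x-y|^{d+2s}}\dd y,
\]
normalized to have symbol $|\xi|^{2s}$. The hypotheses on $a$ and $L$ are listed in section \ref{sec:assumptions}. The last term of \eqref{eq:cost} makes optimal controls vanish on part of $\Omega$ \cite{Stadler}.

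Bersetche, Fuica, Ot\'arola, and Quero \cite{BFOQ} approximate the state with piecewise linear elements on quasi-uniform meshes. The control is either piecewise constant (the \emph{fully discrete} scheme) or, following \cite{Hinze}, not discretized (the \emph{semidiscrete} scheme). Suppose that discrete local solutions $\bar q_h$ converge to a local solution $\bar q$ that satisfies the second order sufficient condition. Their main result \cite[Theorems 5.7 and 6.2]{BFOQ} is
\begin{equation}\label{eq:old}
\|\bar q-\bar q_h\|_{L^2(\Omega)}\lesssim h^{2\gamma}|\log h|^{2\varphi},\qquad\gamma=\min\{s,\tfrac12\},
\end{equation}
for some $\varphi\ge\frac12$, provided that the discrete states are bounded in $L^\infty(\Omega)$ uniformly in $h$. The order in \eqref{eq:old} tends to zero with $s$. Their experiment, however, shows order one for the control for all tested values of $s$. They attribute this to the fact that a sparse control vanishes where the adjoint state is singular \cite[Remark 7.2]{BFOQ}.

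We turn this observation into a theorem, in a stronger norm. For the same schemes, the same sequences $\bar q_h$, and the same second order condition, we obtain the following results.
\begin{enumerate}
\item \emph{Boundedness and logarithms:} The discrete states are uniformly bounded for small $h$, and \eqref{eq:old} holds without the logarithm for every $s\in(0,1)$ (Theorems \ref{thm:conv} and \ref{thm:main}).

\item \emph{Maximum norm:} Theorem \ref{thm:main} gives
\begin{equation}\label{eq:new}
\|\bar q-\bar q_h\|_{L^\infty(\Omega)}\lesssim h^{\min\{\sigma,1\}},
\end{equation}
with an extra factor $|\log h|$ for the fully discrete scheme if $\sigma=1$. Here $\sigma=2s-d/r$ for the $L^r$ data considered in \cite{BFOQ}, and $\sigma=2s+t$ for bounded data with H\"older exponent $t$. For instance, if $a=u^3$ and $L=(u-u_\Omega)^2/2$ with $u_\Omega$ Lipschitz, the order is one for every $s$. The bound also locates the support of $\bar q$ (Corollary \ref{cor:support}).

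\item \emph{Sharpness:} The exponent in \eqref{eq:new} cannot be increased for either scheme (Theorem \ref{thm:sharp}). If $\sigma>1$, the fully discrete error is of exact order $h$ whenever $\bar q\ne0$. The semidiscrete error can be of exact order $h$ for $C^\infty$ data, even in $L^1(\Omega)$.
\end{enumerate}

The bound \eqref{eq:new} does not follow from a global maximum norm estimate, because the error of the adjoint state can be as large as $h^s$ near $\partial\Omega$. We need an interior estimate. Since the operator is nonlocal, such an estimate contains the $L^1(\Omega)$ norm of the error, boundary layer included. For $s\le\frac12$, the $L^2$ bounds behind \eqref{eq:old} are too weak to control this term. We therefore estimate the error directly in $L^{r/(r-1)}(\Omega)$.

For $s=1$, error bounds for sparse controls go back to \cite{WW}. Casas, Herzog, and Wachsmuth \cite{CHW} treated semilinear equations and obtained maximum norm bounds for both schemes. For $s\in(0,1)$ and $\mu=0$, bounds in $L^2(\Omega)$ are given in \cite{DGO,O22,O23}. For the linear fractional equation, local energy estimates are proved in \cite{BLeN,FKM}. Li and Wu \cite{LiWu} recently showed that the Ritz projection is stable in $L^\infty$ up to logarithms if $s\le\frac12$ and $\Omega$ satisfies an exterior ball condition. Their estimate is global, and we do not use it. The form of our interior estimate is that of Schatz and Wahlbin \cite{SW} for second order equations. We know of no earlier maximum norm bound for \eqref{eq:cost}--\eqref{eq:box} with $s<1$.

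The paper is organized as follows. Section \ref{sec:notation} contains notation and assumptions. Section \ref{sec:pde} develops the estimates for the linear equation. Section \ref{sec:ocp} collects optimality conditions and regularity properties. The error bounds for both schemes are proved in section \ref{sec:schemes}, and their sharpness in section \ref{sec:sharp}.

\section{Notation and preliminary remarks}\label{sec:notation}

\subsection{Notation}
Functions on $\Omega$ are extended by zero. Norms and integrals without a specified domain are taken over $\R^d$, and $(f,g)=\int fg$. We set
\[
\delta(x)=\dist(x,\Omega^c),\qquad\Omega_R=\{\delta>R\},\qquad S_R=\Omega\setminus\Omega_R,
\]
so that $|S_R|\lesssim R$. The constants hidden in $\lesssim$ do not depend on $h$, on variable points, or on variable radii. The letter $\epsilon$ denotes a fixed distance to the boundary, on which constants may depend. We write $\Pi_{[c_1,c_2]}$ for the projection of $\R$ onto $[c_1,c_2]$, and $\gamma=\min\{s,\frac12\}$.

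For $\rho>0$ we use the kernels
\[
k_\rho(x)=\frac{\rho^{2s}}{(\rho+|x|)^{d+2s}},\qquad
\bar k_\rho(x)=\frac{\rho^{\theta}}{(\rho+|x|)^{d+\theta}},\qquad\theta=\min\{s,1-s\}.
\]
Their integrals do not depend on $\rho$, and a shift of length $O(\rho)$ changes their values by a bounded factor. For $\ell\le\rho$ we have $k_\ell*k_\rho\lesssim k_\rho\le\bar k_\rho\le(\rho/\ell)^\theta\bar k_\ell$.

\subsection{Function spaces}
For $0<\kappa<1$, let $\tilde H^\kappa(\Omega)$ be the space of functions in $H^\kappa(\R^d)$ that vanish in $\Omega^c$. The energy form and norm are
\[
\A(u,v)=\frac{C(d,s)}2\iint\frac{(u(x)-u(y))(v(x)-v(y))}{|x-y|^{d+2s}}\dd x\dd y,\qquad\|v\|_s=\A(v,v)^{1/2}.
\]
Since $\Omega$ is Lipschitz, $|B_R(y)\setminus\Omega|\gtrsim R^d$ for $y\in\Omega^c$. Hence $\int_{\Omega^c}|x-y|^{-d-2\kappa}\dd y\gtrsim\delta(x)^{-2\kappa}$ in $\Omega$, which gives
\begin{equation}\label{eq:layer}
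\|v\|_{L^2(S_R)}\lesssim R^\kappa|v|_{H^\kappa(\R^d)}\qquad\forall v\in\tilde H^\kappa(\Omega),\ R>0.
\end{equation}

For $0\le t<1$, let $\mathcal C^t$ be the space of $f\in L^\infty(\Omega)$ such that
\[
|f(x)-f(y)|\le C\big(|x-y|/\delta(x)\big)^t\quad\text{whenever }|x-y|\le\delta(x)/2.
\]
Its norm is $\|f\|_{L^\infty}$ plus the best constant $C$. These spaces are algebras, they decrease with $t$, and $C^{0,t}(\bar\Omega)\subset\mathcal C^t$. Moreover, $\mathcal C^0=L^\infty(\Omega)$.

\subsection{Assumptions}\label{sec:assumptions}
We fix exponents
\[
r\in[2,\infty],\qquad r>d/2s,\qquad 1/m=1-1/r.
\]
The functions $a,L:\Omega\times\R\to\R$ are Carath\'eodory functions, twice continuously differentiable in $u$. Subscripts denote derivatives. We always assume (A) and (B).
\begin{itemize}
\item[(A)] $a(\cdot,0)\in L^r(\Omega)$ and $a_u\ge0$. For each $M>0$, the functions $a_u$ and $a_{uu}$ are bounded and uniformly Lipschitz in $u$ on $\Omega\times[-M,M]$.
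\item[(B)] $L(\cdot,0)\in L^1(\Omega)$. For each $M>0$ there is $\psi_M\in L^r(\Omega)$ with $|L_u|+|L_{uu}|\le\psi_M$ on $\Omega\times[-M,M]$.
\end{itemize}
These follow from (A.1)--(A.3), (B.1)--(B.2), and (C.1) of \cite{BFOQ}. Condition (C.1) serves only to arrange $r\ge2$. We read it, as it is used there, with majorants that are uniform for $|u|\le M$.

The next assumption is optional.
\begin{itemize}
\item[(H)] $r=\infty$, and there is $t\in(0,1)$ such that, for each $M>0$, the functions $a(\cdot,u)$, $a_u(\cdot,u)$, and $L_u(\cdot,u)$ are bounded in $\mathcal C^t$ uniformly for $|u|\le M$.
\end{itemize}
We define
\begin{equation}\label{eq:sigma}
\sigma=2s+t\ \text{ if (H) is assumed},\qquad\sigma=2s-d/r\ \text{ otherwise},\qquad\hat\sigma=\min\{\sigma,1\}.
\end{equation}
If $s>\frac12$, then $r=\infty$ alone gives $\sigma>1$, and (H) adds nothing. In the proofs we therefore use (H) only for $s\le\frac12$, so that $0<\sigma<2$. We say that $f$ \emph{has index $\sigma$} if $f\in\mathcal C^t$ in the first case of \eqref{eq:sigma}, and if $f\in L^r(\Omega)$ in the second. Constants may depend on the corresponding norm of $f$.

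\section{Fractional linear PDEs}\label{sec:pde}

Let $\G f\in\tilde H^s(\Omega)$ be the solution of $\A(\G f,v)=(f,v)$ for all $v\in\tilde H^s(\Omega)$. Let $N(x)=c|x|^{2s-d}$ be the fundamental solution of $(-\Delta)^s$.

\subsection{Regularity properties}

\begin{theorem}[global regularity]\label{thm:reg}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item If $f\in L^n(\Omega)$ with $n>d/2s$, then $\G f\in C(\R^d)$ and $|\G f|\le N*|f|$.
\item If $s\le\frac12$ and $\kappa<2s$, then $\|\G f\|_{H^\kappa(\R^d)}\lesssim\|f\|_{L^2}$.
\item If $b\ge0$ and $b>\frac12-s$, then $\|\G f\|_{B^{s+1/2}_{2,\infty}(\R^d)}\lesssim\|f\|_{B^{1/2-s}_{2,1}(\Omega)}\lesssim\|f\|_{H^b(\Omega)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The inequality in (i) is the comparison principle. Continuity up to a Lipschitz boundary is classical for bounded $f$; see \cite[section 2.6]{FR}. It extends to $L^n(\Omega)$ by density. Item (ii) follows from \cite[Theorem 1.1]{BN}. Item (iii) is the shift theorem of \cite{BLN1,BLN2}, also stated in \cite[(1.11)]{BN}.
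\end{proof}

Our interior arguments use a mean value formula obtained by truncating $N$, as in \cite{Silvestre}. Fix a radial $N_1\in C^\infty(\R^d)$ with $N_1=N$ outside $B_1$, and set
\[
N_\rho(x)=\rho^{2s-d}N_1(x/\rho),\qquad\phi_\rho=(-\Delta)^sN_\rho.
\]
The smooth function $\phi_\rho$ equals the Dirac mass minus $(-\Delta)^s(N-N_\rho)$, and $N-N_\rho$ is integrable with support in $\bar B_\rho$. It follows that $|1-\hat\phi_\rho(\xi)|\lesssim\min\{1,|\rho\xi|^{2s}\}$, and that
\begin{equation}\label{eq:phi}
|\nabla^j\phi_\rho|\lesssim\rho^{-j}k_\rho\quad(j\le2),\qquad\|v-\phi_\rho*v\|_{L^2}\lesssim\rho^s\|v\|_s.
\end{equation}
For $\rho\le\rho'\le2\rho$, the function $\Psi=N_\rho-N_{\rho'}$ is smooth and supported in $\bar B_{\rho'}$. It satisfies
\begin{equation}\label{eq:Psi}
|\nabla^j\Psi|\lesssim\rho^{2s-d-j},\qquad\A(v,\Psi(\cdot-x))=\phi_\rho*v(x)-\phi_{\rho'}*v(x)\quad\forall v\in\tilde H^s(\Omega).
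\end{equation}
Let $u=\G f$ with $f\in L^r(\Omega)$. We sum \eqref{eq:Psi} over the scales $2^{-j}\rho$. Since $u$ is continuous and $\|N-N_\rho\|_{L^m}\lesssim\rho^{2s-d/r}$, we obtain
\begin{equation}\label{eq:mean}
u(x)=\phi_\rho*u(x)+(N-N_\rho)*f(x)\qquad\text{if }0<\rho<\delta(x).
\end{equation}

For $\rho,h\le\delta(x)/8$ and $i\in\{1,2\}$, define
\[
F_\rho(x)=\inf_{c\in\R}\Big(\fint_{B_{4\rho}(x)}|f-c|^r\Big)^{1/r},\qquad
D_i(x)=\sum_{\substack{\rho=2^jh\le\delta(x)/8\\ j\ge0}}\Big(\frac h\rho\Big)^i\rho^{2s}F_\rho(x),
\]
with the usual modification if $r=\infty$. Note that
\begin{equation}\label{eq:F}
\|F_\rho\|_{L^r}+\rho^{d/r}\|F_\rho\|_{L^\infty}\lesssim\|f\|_{L^r},\qquad F_\rho\lesssim(\rho/\delta)^t\|f\|_{\mathcal C^t}.
\end{equation}

\begin{lemma}[local polynomial approximation]\label{lem:poly}
Let $f\in L^r(\Omega)$, $u=\G f$, $0<h\le\delta(x)/8$, and $i\in\{1,2\}$. Then
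\[
\inf_{P\in\mathbb P_{i-1}}\|u-P\|_{L^\infty(B_{2h}(x))}\lesssim D_i(x)+\big(h/\delta(x)\big)^i\,(k_{\delta(x)}*|u|)(x).
\]
\end{lemma}
\begin{proof}
Choose $R=2^Jh\in(\delta(x)/8,\delta(x)/4]$. By \eqref{eq:mean}, in $B_{2h}(x)$ we have
\[
u=(N-N_h)*f+\sum_{\rho=2^jh<R}(N_\rho-N_{2\rho})*f+\phi_R*u.
\]
Subtracting a constant from $f$ changes each convolution with $f$ by a constant. Thus the oscillation of the first term is $\lesssim h^{2s}F_h(x)$, and the derivatives of order $i$ of the term of scale $\rho$ are $\lesssim\rho^{2s-i}F_\rho(x)$. Those of the last term are $\lesssim R^{-i}k_R*|u|(x)$. Taylor's formula gives the claim.
\end{proof}

\begin{corollary}[interior regularity]\label{cor:reg}
Let $u=\G f$ and $\epsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item If $f$ has index $\sigma$, then $u$ agrees in $\Omega_\epsilon$ with a function in $H^{2s}(\R^d)$. For $x\in\Omega_\epsilon$ and small $h$, its oscillation on $B_{2h}(x)$ is $\lesssim h^{\hat\sigma}$ if $\sigma\ne1$, and $\lesssim h|\log h|$ if $\sigma=1$.
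\item If $f\in\mathcal C^\tau$ with $0\le\tau<1$, then $u\in\mathcal C^{\tau'}$ for $0\le\tau'<\min\{1,2s+\tau\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The Fourier transform of $N-N_\epsilon$ is $(1-\hat\phi_\epsilon)|\xi|^{-2s}=O((1+|\xi|)^{-2s})$. So \eqref{eq:mean} gives the Sobolev regularity. The other claims follow from Lemma \ref{lem:poly} with $i=1$. In (i) we use $\rho^{2s}F_\rho\lesssim\rho^\sigma$ in $\Omega_\epsilon$. In (ii) we use $\rho^{2s}F_\rho\lesssim(\rho/\delta)^{\tau'}$, together with the boundedness of $u$ when $|x-y|>\delta(x)/8$.
\end{proof}

\subsection{Finite element discretization}

Let $\{\mathscr T_h\}$ be a shape regular and quasi-uniform family of conforming simplicial meshes of $\Omega$, where $h$ is the largest diameter. Let $\V$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. We denote the interior nodes by $x_i$, the hat functions by $\varphi_i$, and nodal interpolation by $I_h$. For $f\in L^1(\Omega)$, we define $\G_hf\in\V$ by $\A(\G_hf,v_h)=(f,v_h)$ for all $v_h\in\V$. We use standard inverse inequalities without comment, in particular $\|z\|_{L^\infty(B_h(x))}\lesssim\fint_{B_{2h}(x)}|z|$ for $z\in\V$.

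\begin{lemma}[energy estimate]\label{lem:energy}
If $b\ge0$ and $b>\frac12-s$, then $\|(\G-\G_h)g\|_s\lesssim h^{1/2}\|g\|_{H^b(\Omega)}$. If $s>\frac12$, then $\|(\G-\G_h)g\|_{L^2}\lesssim h\|g\|_{L^2}$.
\end{lemma}
\begin{proof}
Let $\|g\|_{H^b(\Omega)}=1$ and $z=\G g$. Let $z^h$ be the part of $z$ with frequencies $|\xi|\le1/h$. Theorem \ref{thm:reg}(iii) gives
\[
\|z-z^h\|_{L^2}+h^s\|z-z^h\|_s+h^2\|\nabla^2z^h\|_{L^2}\lesssim h^{s+1/2}.
\]
Define $v_h\in\V$ by $v_h(x_i)=\fint_{B_h(x_i)}z^h$. For $x\in\R^d$, let $B=B_h(x)$ and $B'=B_{4h}(x)$, and let $P$ be the affine Bramble--Hilbert approximation of $z^h$ on $B'$.

If $\delta(x)>2h$, the nodal values that determine $v_h-P$ on $B$ are averages of $z^h-P$. Otherwise $|B'\setminus\Omega|\gtrsim h^d$. Since $z=0$ in $\Omega^c$, we then have
\[
\|P\|_{L^2(B')}\lesssim\|P\|_{L^2(B'\setminus\Omega)}\le\|z^h-P\|_{L^2(B')}+\|z^h-z\|_{L^2(B')},
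\]
which controls $z^h$ and $v_h$ separately. In both cases
\[
\|z^h-v_h\|_{L^2(B)}+h\|\nabla(z^h-v_h)\|_{L^2(B)}\lesssim h^2\|\nabla^2z^h\|_{L^2(B')}+\|z-z^h\|_{L^2(B')}.
\]
We square, sum over a covering of $\R^d$, and interpolate between $L^2$ and $H^1$. This yields $\|z^h-v_h\|_s\lesssim h^{1/2}$. C\'ea's lemma gives the first claim. The second follows by duality with $b=0$.
\end{proof}

To work with Lebesgue norms, we move the whole operator onto the test function. For $v\in L^\infty(\R^d)$, set
\[
v^*(x)=\Big(\fint_{B_h(x)}v^2\Big)^{1/2}\ \text{ if }s\le\tfrac12,\qquad v^*(x)=\|v\|_{L^\infty(B_h(x))}\ \text{ if }s>\tfrac12.
\]
Then $\|v\|_{L^n}\le\|v^*\|_{L^n}$ for $1\le n\le2$. Let $\Sigma_h$ be the union of all facets of the mesh, and let
\[
\mathfrak s(x)=\max\{1,h/\dist(x,\Sigma_h)\}^{\vartheta},\qquad\vartheta=\max\{2s-1,\tfrac14\}.
\]
We have $\fint_{B_h(x)}\mathfrak s^n\lesssim1$ if $n\vartheta<1$. Therefore $\fint_{B_h(x)}\mathfrak s|v|\lesssim v^*(x)$ for every $s$.

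\begin{lemma}[piecewise smooth test functions]\label{lem:pw}
Let $\psi\in C(\R^d)$ vanish in $\Omega^c$ and be of class $C^2$ on each closed simplex. With derivatives taken elementwise, set $[\psi](y)=\sum_{j\le2}h^j\|\nabla^j\psi\|_{L^\infty(B_{2h}(y))}$. For $x\notin\Sigma_h$,
\begin{multline}\label{eq:pointwise}
|(-\Delta)^s\psi(x)|\lesssim h^{2-2s}\|\nabla^2\psi\|_{L^\infty(B_h(x))}+h^{1-2s}\mathfrak s(x)\|\nabla\psi\|_{L^\infty(B_h(x))}\\
+\int_{|x-y|>h}\frac{|\psi(x)-\psi(y)|}{|x-y|^{d+2s}}\dd y.
\end{multline}
For $v\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$, we have $\A(v,\psi)=(v,(-\Delta)^s\psi)$ and
\begin{equation}\label{eq:pairing}
|\A(v,\psi)|\lesssim h^{-2s}\int[\psi]\,(k_h*v^*).
\end{equation}
In particular, $|\A(\varphi_i,\varphi_j)|\lesssim h^{2d}(h+|x_i-x_j|)^{-d-2s}$.
\end{lemma}
\begin{proof}
Let $\tau=\min\{h,\dist(x,\Sigma_h)\}$. On $|x-y|<\tau$ we use second differences. On $\tau<|x-y|<h$ we use the Lipschitz bound and $\int_\tau^h\rho^{-2s}\dd\rho\lesssim h^{1-2s}\mathfrak s(x)$. This proves \eqref{eq:pointwise}. The same bound holds for the truncated singular integrals, so dominated convergence gives $\A(v,\psi)=(v,(-\Delta)^s\psi)$. The right-hand side of \eqref{eq:pointwise} is $\lesssim h^{-2s}\mathfrak s(x)\,k_h*[\psi](x)$, and $k_h*(\mathfrak s|v|)\lesssim k_h*v^*$. This gives \eqref{eq:pairing}.
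\end{proof}

\subsection{Uniform convergence}

The next proof is a weighted norm argument in the tradition of \cite{Natterer}. It uses a product identity of the type behind the ground state representation \cite{FLS}. The weight is built from the extremals of the fractional Sobolev inequality \cite{Lieb}.

\begin{lemma}[local maximum estimate]\label{lem:max}
There is $K\ge1$ such that the following holds. If $f\in L^n(\Omega)$ with $n>d/2s$, $z=\G_hf$, $x_0\in\Omega$, and $R>Kh$, then
\[
z(x_0)^2\lesssim(k_R*z^2)(x_0)+R^{2s-d/n}\|f\|_{L^n}\|z\|_{L^\infty}.
\]
\end{lemma}
\begin{proof}
We may assume $x_0=0$. Let $\ell=Kh$ and $\varrho(x)=\ell+|x|$. Until $K$ is fixed, constants do not depend on it.

\emph{Step 1. The weight.} The function $W_\tau(x)=(\tau^2+|x|^2)^{s-d/2}$ satisfies
\[
(-\Delta)^sW_\tau=c\,\tau^{2s}(\tau^2+|x|^2)^{-s-d/2}
\]
with $c=c(d,s)>0$ \cite{Lieb}. The right-hand side is comparable to $k_\tau$. Set
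\[
w=W_\ell-W_R=(d-2s)\int_\ell^R\tau(\tau^2+|x|^2)^{s-d/2-1}\dd\tau.
\]
The integral shows that $w>0$ and $|\nabla^jw|\lesssim\varrho^{-j}w$ for $j\le2$. Moreover,
\[
w\lesssim\min\{\varrho^{2s-d},R^2|x|^{2s-d-2}\}.
\]
In particular, $w$ and $\varrho$ vary by bounded factors on balls of radius $3h$.

Let $\Gamma(x)=\int(z(x)-z(y))^2|x-y|^{-d-2s}\dd y$. We integrate the identity
\[
(z_1-z_2)(w_1z_1-w_2z_2)=\tfrac12(w_1+w_2)(z_1-z_2)^2+\tfrac12(z_1^2-z_2^2)(w_1-w_2)
\]
and obtain $\A(z,wz)=\frac12C(d,s)\int w\Gamma+\frac12\int z^2(-\Delta)^sw$. Hence
\begin{equation}\label{eq:weighted}
\int w\Gamma+\int k_\ell z^2\lesssim|\A(z,wz)|+\int k_Rz^2.
\end{equation}

\emph{Step 2. Interpolation of $wz$.} Let $\psi=wz-I_h(wz)$. For $T\in\mathscr T_h$, pick $x_T\in T$ and set $w_T=w(x_T)$, $\varrho_T=\varrho(x_T)$, and $\Gamma_T=h^{-d}\int_{B_{3h}(x_T)}\Gamma$. By scaling, $h^{1-s}|\nabla z|\lesssim\Gamma_T^{1/2}$ on every simplex contained in $B_{3h}(x_T)$. Thus \eqref{eq:pointwise} and the Cauchy--Schwarz inequality give
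\[
\int_T|(-\Delta)^sz|\lesssim h^{d-s}\Gamma_T^{1/2}.
\]
Since $z$ is affine on $T$, we also have
\[
\|\psi\|_{L^\infty(T)}\lesssim w_T\big(h^2\varrho_T^{-2}\|z\|_{L^\infty(T)}+h^{1+s}\varrho_T^{-1}\Gamma_T^{1/2}\big).
\]
We multiply these bounds and sum over $T$. Young's inequality and $h/\varrho\le1/K$ yield
\[
|\A(z,\psi)|\lesssim K^{-1}\int w\Gamma+K\int h^{4-2s}\varrho^{-4}wz^2\lesssim K^{-1}\int w\Gamma+K^{2s-3}\int k_\ell z^2.
\]
The last step uses $(\ell/\varrho)^{4-2s}\le(\ell/\varrho)^{2s}$.

\emph{Step 3. Conclusion.} Fix $K$ so large that both terms can be absorbed in \eqref{eq:weighted}. It remains to note that $z(0)^2\lesssim\int k_\ell z^2$ and
\[
|\A(z,I_h(wz))|=|(f,I_h(wz))|\lesssim\|z\|_{L^\infty}\int|f|w\lesssim R^{2s-d/n}\|f\|_{L^n}\|z\|_{L^\infty}.\qedhere
\]
\end{proof}

\begin{theorem}[stability and uniform convergence]\label{thm:unif}
The following hold.
\begin{enumerate}[label=(\roman*)]
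\item If $l,n\in[1,\infty]$ and $1/l-1/n<2s/d$, then $\G$ and $\G_h$ are bounded from $L^l(\Omega)$ to $L^n(\Omega)$, uniformly in $h$.
\item If $2\le n<\infty$, $n>d/2s$, and $f_h\rightharpoonup f$ in $L^n(\Omega)$ as $h\to0$, then $\G_hf_h\to\G f$ uniformly.
\item $\G:L^1(\Omega)\to L^m(\Omega)$ is compact, and $\G_h\to\G$ in the corresponding operator norm.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\G$ we use Theorem \ref{thm:reg}(i) and extend by density. For $n>d/2s$, the energy estimate and the Sobolev embedding give $\|\G_hf\|_{L^2}\lesssim\|f\|_{L^n}$. Lemma \ref{lem:max} with a fixed large $R$ then gives $\|\G_hf\|_{L^\infty}\lesssim\|f\|_{L^n}$. Since $\G_h$ is symmetric, it is also uniformly bounded from $L^1$ to $L^{n/(n-1)}$. The Riesz--Thorin theorem and the boundedness of $\Omega$ cover the other exponents.

(ii) Let $u=\G f$. Since $f_h\to f$ in $H^{-s}(\Omega)$, we have $\G_hf_h\to u$ in $L^2$. Let $v\in C_c^\infty(\Omega)$. By \eqref{eq:pairing},
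\[
|\A(I_hv,v_h)|\le|((-\Delta)^sv,v_h)|+|\A(v-I_hv,v_h)|\le C_v\|v_h\|_{L^1}\qquad\forall v_h\in\V.
\]
The Hahn--Banach theorem gives $I_hv=\G_hg_h$ with $\|g_h\|_{L^\infty}\le C_v$. The functions $z_h=\G_h(f_h-g_h)$ are uniformly bounded by (i), and they converge to $u-v$ in $L^2$. For every fixed $R>0$, Lemma \ref{lem:max} therefore yields
\[
\limsup_{h\to0}\|z_h\|_{L^\infty}^2\le C\|u-v\|_{L^\infty}^2+C_v'R^{2s-d/n},
\]
with $C$ independent of $v$ and $R$. We let $R\to0$. Then we let $v\to u$ uniformly, which Theorem \ref{thm:reg}(i) allows.

(iii) Choose $n\le r$ as in (ii), and let $f_j\rightharpoonup f$ in $L^n(\Omega)$. By (ii) there are $h_j\to0$ with $\|(\G-\G_{h_j})f_j\|_{L^\infty}\to0$. Using (ii) again, we obtain $\G f_j\to\G f$ uniformly. Thus $\G:L^n\to L^\infty$ is compact. Together with (ii) and the weak compactness of the unit ball, this gives $\|\G-\G_h\|_{L^n\to L^\infty}\to0$. Both properties pass to the adjoints, and $n/(n-1)\ge m$.
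\end{proof}

\subsection{Error estimates}

The following inequality yields both the interior estimate and the global $L^m$ estimate. For a given radius $\rho$, we write $\M g(x)=(\fint_{B_\rho(x)}g^2)^{1/2}$.

\begin{lemma}[instrumental estimate]\label{lem:key}
For every $\eta>0$ there are $K\ge2$ and $C_\eta$ such that the following holds with $\rho=K^2h$. Let $U\subset\Omega$ be open, $v\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$, and $z\in\V$. Assume that $e=v-z$ satisfies
\begin{equation}\label{eq:orth}
\A(e,\varphi_i)=0\quad\text{for all nodes }x_i\in U.
\end{equation}
If $R\ge\rho$ and $B_{4R}(x)\subset U$, then
\begin{equation}\label{eq:key}
\M z(x)\le\eta\,(\bar k_\rho*\M z)(x)+C_\eta\,(\bar k_\rho*v^*)(x)+\M(\phi_R*e)(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=Kh$, $X=\bar k_\rho*\M z(x)$, and $Y=\bar k_\rho*v^*(x)$. Only constants written as $C_K$ depend on $K$. Balls without a specified center are centered at $x$. A ball of radius $\rho/2$ is contained in $B_\rho(y)$ for each of its points $y$. A covering argument thus gives
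\begin{equation}\label{eq:X}
\rho^{-d/2}\|z\|_{L^2(B_{5\rho})}+\bar k_\rho*|z|(x)\lesssim X.
\end{equation}

\emph{Step 1. Scales below $\ell$.} Let $0\le\chi\le1$ be a cutoff with Lipschitz constant $1/\rho$, equal to one in $B_{2\rho}$ and to zero outside $B_{3\rho}$. Set $\tilde z=I_h(\chi z)$, and denote nodal values by $z_i$ and $\chi_i$. The symmetry of $\A$ gives a discrete version of the IMS localization formula \cite{CFKS}:
\[
\|\tilde z\|_s^2=\A(z,I_h(\chi^2z))-\frac12\sum_{i,j}\A(\varphi_i,\varphi_j)z_iz_j(\chi_i-\chi_j)^2.
\]
By \eqref{eq:orth}, the first term on the right equals $\A(v,I_h(\chi^2z))$. By \eqref{eq:pairing} and \eqref{eq:X}, it is at most $C_K\rho^{d-2s}XY$.

In the sum we use the bound for $\A(\varphi_i,\varphi_j)$ from Lemma \ref{lem:pw}. The pairs with both nodes in $B_{4\rho}$ contribute at most a constant times
\[
\rho^{-2}\sum_{x_i\in B_{4\rho}}h^dz_i^2\sum_{x_j\in B_{4\rho}}h^d(h+|x_i-x_j|)^{2-d-2s}\lesssim\rho^{-2s}\|z\|_{L^2(B_{5\rho})}^2.
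\]
Every other nonzero term has one node in $B_{3\rho}$ and one outside $B_{4\rho}$. These terms contribute $\lesssim\rho^{-2s}\|z\|_{L^1(B_{4\rho})}\,k_\rho*|z|(x)$. Altogether,
\[
\|\tilde z\|_s\lesssim\rho^{d/2-s}(X+C_KY).
\]
The function $z-\tilde z$ vanishes in $B_{3\rho/2}$. Hence $|\phi_\ell*(z-\tilde z)|\lesssim(\ell/\rho)^{2s}X$ in $B_\rho$. Applying \eqref{eq:phi} to $\tilde z$, we conclude that
\begin{equation}\label{eq:small}
\M(z-\phi_\ell*z)(x)\lesssim K^{-s}X+C_KY.
\end{equation}

\emph{Step 2. Scales between $\ell$ and $R$.} Let $y\in B_\rho$, $\tau=2^j\ell<R$, and $\tau'=\min\{2\tau,R\}$. The function $\Psi=(N_\tau-N_{\tau'})(\cdot-y)$ is supported in $U$, so $\A(e,I_h\Psi)=0$. Moreover, $[\Psi-I_h\Psi]$ is $\lesssim h^2\tau^{2s-d-2}$ and vanishes outside $B_{5\tau}(y)$. From \eqref{eq:Psi} and \eqref{eq:pairing} we obtain
\[
|\phi_\tau*e(y)-\phi_{\tau'}*e(y)|=|\A(e,\Psi-I_h\Psi)|\lesssim(h/\tau)^{2-2s}k_\tau*e^*(y).
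\]
We sum over $j$, using $k_\tau\le2^{j\theta}\bar k_\ell$ and $\theta<2-2s$. This gives
\[
|\phi_\ell*e(y)-\phi_R*e(y)|\lesssim K^{2s-2}\,\bar k_\ell*(z^*+v^*)(y).
\]
For the part of $z^*$ in $B_{2\rho}$ we use Young's convolution inequality in $L^2$. For $y'\notin B_{2\rho}$ we use $\bar k_\ell(y-y')\lesssim\bar k_\rho(x-y')$. With \eqref{eq:X}, this shows that $\M(\bar k_\ell*z^*)(x)\lesssim X$. Therefore
\begin{equation}\label{eq:large}
\M(\phi_\ell*e-\phi_R*e)(x)\lesssim K^{2s-2}X+C_KY.
\end{equation}

\emph{Step 3. Conclusion.} We write
\[
z=(z-\phi_\ell*z)+\phi_\ell*v-(\phi_\ell*e-\phi_R*e)-\phi_R*e.
\]
In $B_\rho$ we have $|\phi_\ell*v|\le C_KY$. Thus \eqref{eq:small} and \eqref{eq:large} give \eqref{eq:key} once $K$ is large.
\end{proof}

When $K$ is fixed, inverse inequalities give
\begin{equation}\label{eq:Mz}
|z(x)|\lesssim\M z(x)\lesssim\fint_{B_{2\rho}(x)}|z|\qquad\forall z\in\V.
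\end{equation}

\begin{theorem}[interior estimate]\label{thm:interior}
Let $\epsilon>0$, $n\in[1,\infty]$, and let $h$ be small. If $v$ and $z$ are as in Lemma \ref{lem:key} with $U=\Omega_\epsilon$, then
\begin{equation}\label{eq:interior}
\|z\|_{L^n(\Omega_{2\epsilon})}\lesssim\|v^*\|_{L^n(\Omega_\epsilon)}+\|v^*\|_{L^1}+\|z\|_{L^1}.
\end{equation}
Moreover, if $l\in[1,\infty]$ and $1/l-1/n<2s/d$, then
\begin{equation}\label{eq:smoothing}
\|\G_hf\|_{L^n(\Omega_{4\epsilon})}\lesssim\|f\|_{L^l(\Omega_\epsilon)}+\|f\|_{L^1}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\omega=(\delta-3\epsilon/2)_+^d$. Then $\omega(x)\le2^d(\omega(y)+|x-y|^d)$ and $|y|^d\bar k_\rho(y)\le1$. Hence
\[
\omega\,(\bar k_\rho*g)\le2^d\big(\bar k_\rho*(\omega g)+\|g\|_{L^1}\big)\qquad\text{for }g\ge0.
\]
Inequality \eqref{eq:key} with $R=\epsilon/8$ holds wherever $\omega>0$, and its last term is $\lesssim\|e\|_{L^1}$. We multiply it by $\omega$ and take norms in $L^n(\Omega)$:
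\[
\|\omega\M z\|_{L^n}\le2^d\eta\|\bar k_1\|_{L^1}\|\omega\M z\|_{L^n}+C\big(\|\omega v^*\|_{L^n}+\|v^*\|_{L^1}+\|z\|_{L^1}\big).
\]
A small $\eta$ and \eqref{eq:Mz} give \eqref{eq:interior}.

For \eqref{eq:smoothing}, we apply Theorem \ref{thm:unif}(i) to $f\mathbf 1_{\Omega_\epsilon}$. The remainder $z=\G_h(f\mathbf 1_{S_\epsilon})$ satisfies \eqref{eq:orth} with $v=0$ and $U=\Omega_{2\epsilon}$, and $\|z\|_{L^1}\lesssim\|f\|_{L^1}$. So \eqref{eq:interior} applies to it.
\end{proof}

\begin{theorem}[a priori error estimates]\label{thm:linear}
Let $f$ have index $\sigma$, let $e=(\G-\G_h)f$, and let $\epsilon>0$. For small $h$,
\[
\|e\|_{L^m(\Omega)}+\|e\|_{L^2(\Omega_\epsilon)}\lesssim h^{2\gamma},\qquad
\|e\|_{L^m(\Omega)}+\|e\|_{L^\infty(\Omega_\epsilon)}\lesssim h^{\hat\sigma}.
\]
\end{theorem}
\begin{proof}
Set $u=\G f$, $v_h=\sum_{\delta(x_i)>h}u(x_i)\varphi_i$, $v=u-v_h$, and $z=\G_hf-v_h$. Then $e=v-z$ satisfies \eqref{eq:orth} with $U=\Omega$.

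\emph{Step 1. Interpolation error.} For $x\in\Omega_{8h}$ we have $v_h=I_hu$ in $B_h(x)$. Lemma \ref{lem:poly} gives
\begin{equation}\label{eq:v}
\|v\|_{L^\infty(B_h(x))}\lesssim D_2(x)+\big(h/\delta(x)\big)^2(k_{\delta(x)}*|u|)(x).
\end{equation}
From \eqref{eq:F}, $\sigma<2$, and the integrability of $\delta^{-t}$, we obtain
\[
\|D_2\|_{L^r(\Omega_{8h})}\lesssim h^{2s},\qquad\|D_2\|_{L^1(\Omega_{8h})}+\|D_2\|_{L^\infty(\Omega_\epsilon)}\lesssim h^\sigma.
\]
The function $u$ is bounded, and $\int_{\Omega_{8h}}(h/\delta)^2\lesssim h$. Outside $\Omega_{8h}$, the function $v^*$ is bounded and supported in a set of measure $O(h)$. Consequently,
\begin{equation}\label{eq:vbounds}
\|v^*\|_{L^1}\lesssim\min\{h^{2\gamma},h^{\hat\sigma}\},\quad
\big\||v|+v^*\big\|_{L^2(\Omega_\epsilon)}\lesssim h^{2\gamma},\quad
\big\||v|+v^*\big\|_{L^\infty(\Omega_\epsilon)}\lesssim h^{\hat\sigma}.
\end{equation}

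In Steps 2 and 3 we assume $s\le\frac12$ and set $\zeta=\frac1m-\frac12=\frac12-\frac1r$. Since $r>d/2s\ge1/s$, we have
\begin{equation}\label{eq:zeta}
\zeta>\tfrac12-s\ge0,\qquad\|g\|_{L^m(S_R)}\lesssim R^\zeta\|g\|_{L^2(S_R)}.
\end{equation}

\emph{Step 2. We show that $\|v^*\|_{L^m}\lesssim h^{2s}$.} Choose $\kappa\in(0,2s)$ with $\kappa+\zeta\ge2s$. Theorem \ref{thm:reg}(ii) and \eqref{eq:layer} give $\|u\|_{L^2(S_R)}\lesssim R^\kappa$. Since $k_R*|u|(x)\lesssim\sum_{j\ge0}2^{-2sj}\fint_{B_{2^jR}(x)}|u|$, it follows that
\[
\|k_R*|u|\|_{L^2(S_{9R})}\lesssim\sum_{j\ge0}2^{-2sj}(2^jR)^\kappa\lesssim R^\kappa.
\]
On a layer $\{R<\delta\le2R\}$, the last term of \eqref{eq:v} therefore has $L^m$ norm $\lesssim(h/R)^2R^{2s}$. Summing over dyadic $R\ge8h$ and adding $D_2$, we obtain $\|v^*\|_{L^m(\Omega_{8h})}\lesssim h^{2s}$.

Next, \eqref{eq:mean} at the nodes, with radius $h$, gives
\[
|v_h(y)|\lesssim k_h*|u|(y)+h^{2s}\Big(\fint_{B_{2h}(y)}|f|^r\Big)^{1/r}.
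\]
Thus $\|v\|_{L^2(S_{9h})}\lesssim h^\kappa$. H\"older's inequality then gives $\|v^*\|_{L^m(\R^d\setminus\Omega_{8h})}\lesssim h^{\zeta+\kappa}\lesssim h^{2s}$.

\emph{Step 3. We show that $\|e\|_{L^m}\lesssim\|v^*\|_{L^m}+h$.} By \eqref{eq:zeta} we can choose $b\in(\frac12-s,\zeta)$. Let $g\in L^2(\R^d)$ and $R\le\operatorname{diam}\Omega$. Galerkin orthogonality, Lemma \ref{lem:energy}, and \eqref{eq:phi} give
\[
(\phi_R*e,g)=\A\big(e,(\G-\G_h)(\phi_R*g)|_\Omega\big)\lesssim h^{1/2}R^{-b}\|e\|_s\|g\|_{L^2}.
\]
Therefore
\[
\|\M(\phi_R*e)\|_{L^m(S_{8R})}\lesssim R^\zeta\|\phi_R*e\|_{L^2}\lesssim R^{\zeta-b}h^{1/2}\|e\|_s.
\]
We apply \eqref{eq:key} with $R=2^j\rho$ on each layer $\{4R<\delta\le8R\}$, $j\ge0$, and with $\eta\|\bar k_1\|_{L^1}=\frac12$. Since $\zeta>b$, the contributions of the layers are summable, and
\[
\|\M z\|_{L^m(\Omega_{4\rho})}\le\tfrac12\|\M z\|_{L^m}+C\big(\|v^*\|_{L^m}+h^{1/2}\|e\|_s\big).
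\]
On the complement, \eqref{eq:Mz}, \eqref{eq:zeta}, and \eqref{eq:layer} give
\[
\|\M z\|_{L^m(\R^d\setminus\Omega_{4\rho})}\lesssim\|z\|_{L^m(S_{6\rho})}\lesssim\|v^*\|_{L^m}+h^{\zeta+s}\|e\|_s,
\]
and $\zeta+s>\frac12$. We add the two bounds and absorb. This yields
\[
\|e\|_{L^m}\lesssim\|v^*\|_{L^m}+h^{1/2}\|e\|_s.
\]
Finally, $\|e\|_s^2=(f,e)\le\|f\|_{L^r}\|e\|_{L^m}$, and Young's inequality completes this step.

\emph{Step 4. Conclusion.} We have $\|e\|_{L^m}\lesssim h^{2\gamma}$. For $s>\frac12$ this is Lemma \ref{lem:energy}, and for $s\le\frac12$ it follows from Steps 2 and 3. Without (H) we have $\hat\sigma\le2\gamma$. With (H) we have $m=1$, and Step 3 and \eqref{eq:vbounds} apply. In both cases $\|e\|_{L^m}\lesssim h^{\hat\sigma}$. The interior bounds now follow from \eqref{eq:interior}, \eqref{eq:vbounds}, and $\|z\|_{L^1}\le\|e\|_{L^1}+\|v^*\|_{L^1}$, since $\epsilon$ is arbitrary.
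\end{proof}

\section{The optimal control problem}\label{sec:ocp}

\subsection{First and second order optimality conditions}

Each $q\in\Qad$ has a unique state and a unique adjoint state, and both belong to $\tilde H^s(\Omega)\cap L^\infty(\Omega)$ \cite[Theorem 3.1]{O22}. Local solutions are understood in the sense of $L^2(\Omega)$. Define
\[
\Theta(\tau)=\Pi_{[\alpha,\beta]}\big(-\lambda^{-1}(\tau-\Pi_{[-\mu,\mu]}(\tau))\big),\qquad\tau\in\R.
\]
This function is piecewise affine with Lipschitz constant $1/\lambda$, and it vanishes exactly on $[-\mu,\mu]$. By \cite[Theorems 4.4 and 4.5]{BFOQ}, a local solution $\bar q$, its state $\bar u$, and its adjoint state $\bar p$ satisfy
\begin{equation}\label{eq:kkt}
\bar u=\G f_1,\qquad\bar p=\G f_2,\qquad\bar q=\Theta(\bar p),
\end{equation}
where $f_1=\bar q-a(\cdot,\bar u)$ and $f_2=L_u(\cdot,\bar u)-a_u(\cdot,\bar u)\bar p$.

The critical cone $C_{\bar q}$ consists of those $w\in L^2(\Omega)$ such that $w\ge0$ where $\bar q=\alpha$, $w\le0$ where $\bar q=\beta$, and
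\begin{equation}\label{eq:cone}
\int_\Omega(\bar p+\lambda\bar q)w+\mu\int_{\{\bar q\ne0\}}\sign(\bar q)w+\mu\int_{\{\bar q=0\}}|w|=0.
\end{equation}
Let $\mathfrak c=a_u(\cdot,\bar u)$ and $\mathfrak b=L_{uu}(\cdot,\bar u)-\bar p\,a_{uu}(\cdot,\bar u)$. Let $y_w\in\tilde H^s(\Omega)$ solve $y_w=\G(w-\mathfrak cy_w)$. The second order sufficient condition of \cite[Theorem 4.7(i)]{BFOQ} reads
\begin{equation}\label{eq:ssc}
\int_\Omega\big(\lambda w^2+\mathfrak b\,y_w^2\big)>0\qquad\forall w\in C_{\bar q}\setminus\{0\}.
\end{equation}

\begin{lemma}[critical directions]\label{lem:dir}
Let $\pi\in L^2(\Omega)$, and let $w=\Theta'(\bar p;\pi)$ be the pointwise directional derivative. Then $w\in C_{\bar q}$ and $w(\lambda w+\pi)=0$ a.e. in $\Omega$.
\end{lemma}
\begin{proof}
Fix a point of $\Omega$. For small $\tau>0$ we have $q_\tau:=\Theta(\bar p+\tau\pi)=\bar q+\tau w\in[\alpha,\beta]$. This gives the sign conditions. If $w\ne0$, then $q_\tau\notin\{\alpha,0,\beta\}$ for small $\tau$, and so
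\[
\bar p+\tau\pi+\lambda(\bar q+\tau w)+\mu\sign(q_\tau)=0.
\]
Here $\sign(q_\tau)$ equals $\sign(\bar q)$ if $\bar q\ne0$, and $\sign(w)$ otherwise. The coefficient of $\tau$ gives $\lambda w+\pi=0$. The constant term, multiplied by $w$, shows that the integrand of \eqref{eq:cone} vanishes.
\end{proof}

\subsection{Regularity properties}

\begin{lemma}[regularity of optimal variables]\label{lem:regopt}
The functions $f_1$ and $f_2$ have index $\sigma$. The functions $\bar u$, $\bar p$, and $\bar q$ are continuous in $\R^d$, and $\bar q$ has compact support in $\Omega$.
\end{lemma}
\begin{proof}
By (A) and (B), $f_1,f_2\in L^r(\Omega)$. Continuity follows from Theorem \ref{thm:reg}(i). Near $\partial\Omega$ we have $|\bar p|<\mu$, and hence $\bar q=0$.

Now assume (H), so that $f_1,f_2\in\mathcal C^0$. Suppose that $f_1,f_2\in\mathcal C^\tau$, and let $\tau'=\min\{t,\tau+s\}$. Corollary \ref{cor:reg}(ii) gives $\bar u,\bar p\in\mathcal C^{\tau'}$. The function $\Theta$ is Lipschitz, and $a$, $a_u$, $L_u$ are locally Lipschitz in $u$, uniformly in $x$. Thus (H) gives $f_1,f_2\in\mathcal C^{\tau'}$. After finitely many steps we reach the exponent $t$.
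\end{proof}

\section{The fully discrete and semidiscrete schemes}\label{sec:schemes}

Both schemes minimize $J(u_h,q_h)$ subject to $u_h=\G_h(q_h-a(\cdot,u_h))$ and $q_h\in\Qad$. The fully discrete scheme also requires $q_h$ to be piecewise constant on $\mathscr T_h$. To treat them together, let $\Lambda_h$ be the $L^2$ projection onto piecewise constants for the fully discrete scheme, and the identity for the semidiscrete scheme. By \cite[Theorems 5.1 and 5.2 and section 6]{BFOQ}, a discrete local solution satisfies
\begin{equation}\label{eq:kkth}
\bar u_h=\G_h\big(\bar q_h-a(\cdot,\bar u_h)\big),\quad
\bar p_h=\G_h\big(L_u(\cdot,\bar u_h)-a_u(\cdot,\bar u_h)\bar p_h\big),\quad
\bar q_h=\Theta(\Lambda_h\bar p_h).
\end{equation}
For an arbitrary control, the first two equations define its discrete state and its discrete adjoint state. They are uniquely solvable because $a_u\ge0$.

\subsection{Convergence of discretizations}

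\begin{theorem}[uniform convergence of discrete states]\label{thm:conv}
Assume (A) and (B). Let $q_h\in\Qad$ and $q_h\rightharpoonup q$ in $L^2(\Omega)$ as $h\to0$. Then the discrete state $u_h$ and adjoint state $p_h$ of $q_h$ converge uniformly to the state $u$ and adjoint state $p$ of $q$. In particular, there are $h_0,C>0$ such that $\|u_h\|_{L^\infty}\le C$ for all admissible controls and all $h\le h_0$.
\end{theorem}
\begin{proof}
Fix $n\le r$ as in Theorem \ref{thm:unif}(ii). Let $M=\|u\|_{L^\infty}+1$ and $a_M(x,\tau)=a(x,\Pi_{[-M,M]}(\tau))$. This function is monotone in $\tau$ and has a majorant in $L^r(\Omega)$. Let $u_h^M$ be the discrete state for the nonlinearity $a_M$.

Along a subsequence, $a_M(\cdot,u_h^M)\rightharpoonup g$ in $L^n(\Omega)$. By Theorem \ref{thm:unif}(ii), $u_h^M\to u^M:=\G(q-g)$ uniformly, and hence $g=a_M(\cdot,u^M)$. So $u^M$ and $u$ solve the same monotone equation, and $u^M=u$. Thus the whole sequence converges. For small $h$ we have $|u_h^M|<M$, and therefore $u_h^M=u_h$.

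Testing the discrete adjoint equation with $p_h$ bounds $p_h$ in $L^2(\Omega)$. Finitely many applications of Theorem \ref{thm:unif}(i) bound it in $L^\infty(\Omega)$. If $p_h\rightharpoonup\tilde p$ in $L^n(\Omega)$ along a subsequence, then Theorem \ref{thm:unif}(ii) gives
\[
p_h\to\G\big(L_u(\cdot,u)-a_u(\cdot,u)\tilde p\big)\quad\text{uniformly}.
\]
Thus $\tilde p=p$. The last assertion follows by contradiction from the weak compactness of $\Qad$.
\end{proof}

\subsection{Error estimates}

As in \cite{BFOQ}, we consider discrete local solutions that converge to $\bar q$. For the existence of such sequences under \eqref{eq:ssc}, see \cite[Theorems 4.8 and 5.5 and section 6]{BFOQ}. With $\sigma$ as in \eqref{eq:sigma}, set
\[
\mathfrak e(h)=\begin{cases}h|\log h|&\text{for the fully discrete scheme with }\sigma=1,\\ h^{\min\{\sigma,1\}}&\text{in all other cases.}\end{cases}
\]

\begin{theorem}[error bounds for an optimal control]\label{thm:main}
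Let $s\in(0,1)$ and assume (A) and (B). Let $\bar q$ be a local solution that satisfies \eqref{eq:ssc}. Let $\bar q_h$ be local solutions of either scheme with $\bar q_h\to\bar q$ in $L^2(\Omega)$. Then, for all sufficiently small $h$,
\begin{equation}\label{eq:main}
\|\bar q-\bar q_h\|_{L^2(\Omega)}\lesssim h^{2\gamma},\qquad\|\bar q-\bar q_h\|_{L^\infty(\Omega)}\lesssim\mathfrak e(h).
\end{equation}
Here $\sigma=2s-d/r$, and we may take $\sigma=2s+t$ if (H) holds. Moreover, for each $\epsilon>0$ and small $h$,
\begin{equation}\label{eq:mainstates}
\|\bar u-\bar u_h\|_{L^\infty(\Omega_\epsilon)}+\|\bar p-\bar p_h\|_{L^\infty(\Omega_\epsilon)}\lesssim\mathfrak e(h).
\end{equation}
\end{theorem}
\begin{proof}
Arguing by contradiction with normalized errors, and improving the norm through the projection formula, are familiar techniques in semilinear control \cite{ACT,CHW}. We carry out the first in $L^m(\Omega)$ and the second on interior subdomains.

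\emph{Step 1. Localization.} Decrease $\epsilon$ so that $|\bar p|\le\mu/2$ in $S_{3\epsilon}$. By Theorem \ref{thm:conv}, $|\bar p_h|\le\mu$ there for small $h$. Hence $\bar q=\bar q_h=0$ in $S_{2\epsilon}$. For $n\in[1,\infty]$ we obtain
\begin{equation}\label{eq:qloc}
\lambda\|\bar q-\bar q_h\|_{L^n(\Omega)}\le\|\bar p-\Lambda_h\bar p_h\|_{L^n(\Omega_{2\epsilon})}\le P_n+\|\bar p-\bar p_h\|_{L^n(\Omega_\epsilon)},
\end{equation}
where $P_n=\|\bar p-\Lambda_h\bar p\|_{L^n(\Omega_{2\epsilon})}$. This term vanishes for the semidiscrete scheme. For the fully discrete scheme, Lemma \ref{lem:regopt} and Corollary \ref{cor:reg}(i) give
\begin{equation}\label{eq:P}
P_2\lesssim h^{2\gamma},\qquad P_\infty\lesssim\mathfrak e(h).
\end{equation}

\emph{Step 2. Error equations.} Let $e_i=(\G-\G_h)f_i$. Subtracting \eqref{eq:kkt} from \eqref{eq:kkth}, we obtain
\begin{equation}\label{eq:err}
\begin{aligned}
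\bar u_h-\bar u&=-e_1+\G_h\big(\bar q_h-\bar q-\mathfrak c_h(\bar u_h-\bar u)\big),\\
\bar p_h-\bar p&=-e_2+\G_h\big(\mathfrak b_h(\bar u_h-\bar u)-\tilde{\mathfrak c}_h(\bar p_h-\bar p)\big).
\end{aligned}
\end{equation}
Here $\tilde{\mathfrak c}_h=a_u(\cdot,\bar u_h)$, while $\mathfrak c_h$ and $\mathfrak b_h$ are the averages of $a_u$ and $L_{uu}-\bar p\,a_{uu}$ over the segment from $\bar u$ to $\bar u_h$. By Theorem \ref{thm:conv}, $\mathfrak c_h$ and $\tilde{\mathfrak c}_h$ are uniformly bounded and converge a.e. to $\mathfrak c$. The functions $\mathfrak b_h$ have a common majorant in $L^r(\Omega)$ and converge a.e. to $\mathfrak b$.

\emph{Step 3. Stability in $L^m(\Omega)$.} We claim that, for small $h$,
\begin{equation}\label{eq:stab}
E_h:=\|\bar u-\bar u_h\|_{L^m}+\|\bar p-\bar p_h\|_{L^m}\lesssim\|e_1\|_{L^m}+\|e_2\|_{L^m}+P_m=:\mathcal R_h.
\end{equation}
If not, then $E_h>0$ and $\mathcal R_h/E_h\to0$ along a sequence $h\to0$. Set
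\[
(y_h,\pi_h,w_h)=E_h^{-1}(\bar u_h-\bar u,\ \bar p_h-\bar p,\ \bar q_h-\bar q).
\]
These functions are bounded in $L^m(\Omega)$ by \eqref{eq:qloc}. After division by $E_h$, the arguments of $\G_h$ in \eqref{eq:err} are therefore bounded in $L^1(\Omega)$. By Theorem \ref{thm:unif}(iii), along a subsequence,
\[
y_h\to y,\quad\pi_h\to\pi\quad\text{in }L^m(\Omega),\qquad\|y\|_{L^m}+\|\pi\|_{L^m}=1.
\]
In $L^m(\Omega_{2\epsilon})$ we have
\[
(\Lambda_h\bar p_h-\bar p)/E_h=\Lambda_h\pi_h+(\Lambda_h\bar p-\bar p)/E_h\to\pi.
\]
Since $\Theta$ is Lipschitz and $E_h\to0$, dominated convergence gives $w_h\to w:=\Theta'(\bar p;\pi)$ in $L^m(\Omega_{2\epsilon})$. In $S_{2\epsilon}$, both $w_h$ and $w$ vanish. Passing to the limit in \eqref{eq:err}, we find
\[
y=\G(w-\mathfrak cy),\qquad\pi=\G(\mathfrak by-\mathfrak c\pi),\qquad|w|\le|\pi|/\lambda.
\]
If $y,\pi\in L^n(\Omega)$ with $n\ge m$, then both arguments of $\G$ lie in $L^l(\Omega)$, where $1/l=1/n+1/r$. Since $1/r<2s/d$, repeated use of Theorem \ref{thm:unif}(i) gives $y,\pi,w\in L^\infty(\Omega)$. Thus $y$ and $\pi$ are weak solutions in $\tilde H^s(\Omega)$, and $y=y_w$.

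We test the equation for $y$ with $\pi$, and the equation for $\pi$ with $y$. This gives $(\mathfrak by,y)=(w,\pi)$. By Lemma \ref{lem:dir}, $w\in C_{\bar q}$ and
\[
\int_\Omega(\lambda w^2+\mathfrak by_w^2)=\int_\Omega w(\lambda w+\pi)=0.
\]
Now \eqref{eq:ssc} forces $w=0$. Since $\mathfrak c\ge0$, we get $y=0$ and then $\pi=0$. This contradiction proves \eqref{eq:stab}.

\emph{Step 4. Improving the norm.} Let $n\in\{2,\infty\}$. Choose exponents $m=n_0\le\dots\le n_J=n$ with $1/n_j-1/n_{j+1}<2s/d-1/r$. Set $\epsilon_j=4^{j-J}\epsilon$ and
\begin{align*}
E^{(j)}&=\|\bar u-\bar u_h\|_{L^{n_j}(\Omega_{\epsilon_j})}+\|\bar p-\bar p_h\|_{L^{n_j}(\Omega_{\epsilon_j})},\\
\mathcal R_{h,n}&=\mathcal R_h+P_n+\|e_1\|_{L^n(\Omega_{\epsilon_0})}+\|e_2\|_{L^n(\Omega_{\epsilon_0})}.
\end{align*}
By \eqref{eq:qloc} and \eqref{eq:stab}, the arguments of $\G_h$ in \eqref{eq:err} have $L^1(\Omega)$ norms $\lesssim\mathcal R_h$. Their norms in $L^l(\Omega_{\epsilon_j})$, with $1/l=1/n_j+1/r$, are $\lesssim E^{(j)}+P_n$. Therefore \eqref{eq:smoothing} gives
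\[
E^{(j+1)}\lesssim E^{(j)}+\mathcal R_{h,n}.
\]
Since $E^{(0)}\lesssim\mathcal R_h$, we arrive at $E^{(J)}\lesssim\mathcal R_{h,n}$. Theorem \ref{thm:linear}, Lemma \ref{lem:regopt}, and \eqref{eq:P} show that $\mathcal R_{h,2}\lesssim h^{2\gamma}$ and $\mathcal R_{h,\infty}\lesssim\mathfrak e(h)$. This proves \eqref{eq:mainstates}, and \eqref{eq:qloc} gives \eqref{eq:main}.
\end{proof}

\begin{corollary}[approximation of the support]\label{cor:support}
In the setting of Theorem \ref{thm:main}, for small $h$ and up to a null set,
\[
\{\bar q\ne0\}\,\triangle\,\{\bar q_h\ne0\}\subset\big\{x\in\Omega:\big||\bar p(x)|-\mu\big|\le C\mathfrak e(h)\big\}.
\]
If, in addition, $||\bar p|-\mu|\gtrsim\dist(\cdot,\{|\bar p|=\mu\})$ in $\Omega$, then the two sets differ only within distance $O(\mathfrak e(h))$ of $\{|\bar p|=\mu\}$.
\end{corollary}
\begin{proof}
The symmetric difference lies in $\Omega_{2\epsilon}$, with $\epsilon$ as in Step 1 above. At each of its points, $\mu$ lies between $|\bar p|$ and $|\Lambda_h\bar p_h|$. Now apply \eqref{eq:qloc}, \eqref{eq:P}, and \eqref{eq:mainstates}.
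\end{proof}

\section{Sharpness of the error bounds}\label{sec:sharp}

Our examples use $a=0$ and $L(x,u)=-g(x)u$ with $g\in L^r(\Omega)$. The continuous and discrete problems are then strictly convex, and \eqref{eq:ssc} holds. Moreover, $\bar p=-\G g$ and $\bar p_h=-\G_hg$, so $\bar q_h\to\bar q$ uniformly by Theorem \ref{thm:unif}(ii). Thus Theorem \ref{thm:main} applies.

\begin{theorem}[lower bounds]\label{thm:sharp}
The following statements hold for every Lipschitz polytope, every shape regular quasi-uniform family of meshes, and all sufficiently small $h$.
\begin{enumerate}[label=(\roman*)]
\item Under (A) and (B), every local solution $\bar q$ and every piecewise constant $q_h$ satisfy $\|\bar q-q_h\|_{L^\infty(\Omega)}\gtrsim h\|\bar q\|_{L^\infty(\Omega)}$.
\item Let $a=0$ and $L=-gu$, where $0\le g\in C_c^\infty(\Omega)$, $g\ne0$, and $\mu<\G g<\mu+\lambda\beta$ on $\supp g$. Then the semidiscrete scheme satisfies
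\[
\|\bar q-\bar q_h\|_{L^1(\Omega)}\gtrsim h,\qquad\|\bar p-\bar p_h\|_{L^\infty(S_h)}\gtrsim h^s.
\]
\item Let $\sigma<\tau<1$ and $\tau\ne2s$. There is $g$ of index $\sigma$ such that, for $a=0$ and $L=-gu$, both schemes satisfy $\|\bar q-\bar q_h\|_{L^\infty(\Omega)}\gtrsim h^\tau$.
\end{enumerate}
\end{theorem}

In (ii), the strong maximum principle gives $\G g>0$ in $\Omega$. The condition on $\supp g$ can therefore be met by scaling $g$ and then taking $\beta$ large. Items (i) and (ii) show that the order one cannot be exceeded in general. Item (iii) shows that the order $\sigma<1$ cannot be exceeded for data of index $\sigma$.

\begin{proof}
(i) Join a maximum point of $|\bar q|$ to a nearest boundary point by a segment. The segment meets $O(1/h)$ simplices. On each of them, the continuous function $\bar q$ oscillates by at most $2\|\bar q-q_h\|_{L^\infty}$. Since $\bar q=0$ on $\partial\Omega$, the claim follows.

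(ii) Let $z=\G g$ and $z_h=\G_hg$. By uniform convergence, $\lambda(\bar q-\bar q_h)=z-z_h$ on $\supp g$ for small $h$. Galerkin orthogonality and \eqref{eq:layer} give
\begin{equation}\label{eq:lower}
\lambda(g,\bar q-\bar q_h)=\|z-z_h\|_s^2\gtrsim h^{-2s}\|z-z_h\|_{L^2(S_h)}^2.
\end{equation}
Choose a ball $B$ centered on a face of $\Omega$ and disjoint from $\supp g$, such that $\Omega\cap B=\{x_d>0\}\cap B$ in suitable coordinates. The functions $z$ and $(x_d)_+^s$ are continuous and nonnegative. They are positive and $s$-harmonic in $\Omega\cap B$, and they vanish in $B\setminus\Omega$. By the boundary Harnack principle \cite{Bogdan}, two such functions are comparable in a smaller concentric ball $B'$:
\[
c_1x_d^s\le z\le c_2x_d^s\qquad\text{in }\Omega\cap B'.
\]

Let $T\subset B'$ be a simplex with a facet on $\partial\Omega$. Then $z_h=c_Tx_d$ on $T$ for some $c_T\in\R$. By quasi-uniformity, the height of $T$ is at least $2\eta_0h$ for a fixed $\eta_0>0$. Choose $\eta_1\in(0,\eta_0]$ with $2c_2(\eta_1/\eta_0)^{1-s}\le c_1/2$. There are two cases.
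\begin{itemize}
\item If $c_T\ge2c_2(\eta_0h)^{s-1}$, then $z_h-z\ge c_2x_d^s$ on $T\cap\{x_d\ge\eta_0h\}$.
\item Otherwise, $z-z_h\ge c_1x_d^s/2$ on $T\cap\{\eta_1h/2\le x_d\le\eta_1h\}$.
\end{itemize}
In both cases $|z-z_h|\gtrsim h^s$ on a subset of $T$ of measure $\gtrsim h^d$. This is the bound for the adjoint state. There are $\gtrsim h^{1-d}$ such simplices, so the right-hand side of \eqref{eq:lower} is $\gtrsim h$.

(iii) Fix $x_0\in\Omega$. Choose $p\in C_c(\Omega)$, smooth away from $x_0$, with
\[
p(x)=-\mu-\lambda\beta/2+|x-x_0|^\tau\qquad\text{near }x_0.
\]
Then $p\in\tilde H^s(\Omega)$. Since $\tau\ne2s$, the Fourier transform shows that $g=-(-\Delta)^sp$ is a multiple of $|x-x_0|^{\tau-2s}$ plus a smooth function. As $\tau>\sigma$, its restriction to $\Omega$ has index $\sigma$, and $\bar p=p$.

Near $x_0$ we have $\bar q=\beta/2-|x-x_0|^\tau/\lambda$. Let $T$ be a simplex that contains $x_0$. For small $h$, the control $\bar q_h$ is affine on $T$ for both schemes. The simplex contains a segment from $x_0$ to $x_0+2y$ with $|y|\gtrsim h$. The second difference at $x_0$, $x_0+y$, $x_0+2y$ vanishes for $\bar q_h|_T$. For $\bar q$ it has modulus $(2-2^\tau)|y|^\tau/\lambda$. This proves the claim.
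\end{proof}

\begin{remark}[the role of sparsity]
The constants in Theorem \ref{thm:main} depend on $\mu$, and the first order bound fails for $\mu=0$. Indeed, take $g$ as in Theorem \ref{thm:sharp}(ii) and set $\mu=0$. The semidiscrete scheme then satisfies $\lambda(\bar q-\bar q_h)=z-z_h$ near $\partial\Omega$. The proof above gives $\|\bar q-\bar q_h\|_{L^\infty(\Omega)}\gtrsim h^s$. In this example, the $L^1$ term raises the maximum norm order from at most $s$ to one.
\end{remark}

\end{document}
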